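# Input Rise Time and the Uniqueness of the Primacy–Recency Reversal in Serial Learning

Claude

*Autonomous unpublished manuscript*

In the bare field of the Grossberg–Pepe learning network, raising the spiking threshold turns recency into primacy. This reversal was known to occur exactly once for nonincreasing input pulses, and it was suggested that the same might hold for all pulses with one maximum. We prove that the reversal is unique for all decay rates and all pulses of given maximal duration and rise time if and only if the rise time is at most the pause between pulses. Otherwise, at high decay rates, pulses with one maximum can produce arbitrarily many reversals. For such pulses, both conclusions persist in the nonlinear network under sufficiently weak feedback. In the bare field, we also show that the primacy–recency ratio is an inverted U for all sufficiently brief pulses with one maximum, but not in general, and that only the last step in the skewing of the bowed curve can be undone by raising the threshold.

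**KEY WORDS:** Serial learning; spiking thresholds; primacy vs. recency; bowing; inverted U; neural networks; mean residual life.

## 1. INTRODUCTION

This paper asks how the shape of a stimulus affects the competition between the two ends of a serially learned list. The setting is Grossberg's learning network, together with its *bare field*, in which feedback from associations to stimulus traces is omitted. Grossberg [1] analyzed the bare field at zero spiking threshold. Grossberg and Pepe [2, 3] introduced positive thresholds and studied the ratio $Q$ of the first correct association to the last.

Their primacy–recency theorem [3, Theorem 4] has three parts. First, $Q<1$ at zero threshold. Second, $Q=1$ at exactly one threshold at which learning occurs, provided the input pulse is already decreasing when sampling begins. Imposed at all thresholds, this proviso leaves the nonincreasing pulses. Third, $Q$ rises and then falls if the pulse is rectangular. After computer runs with a sinusoidal pulse and a ramp, they suggested that the theorem might hold for every pulse with a single maximum [3, Section 8]. The behavioral side of this theory was developed further [4, 5], and primacy vs. recency has been simulated in another network [6], but we know of no later extension of the theorem.

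We show that the suggestion is false in general, and find conditions under which it is true. The second part holds whenever the rise time of the pulse is at most the pause between successive pulses. No assumption on the shape of the rising part is needed, so every pulse that fills at most half of the intratrial interval is covered. This condition is also necessary if the conclusion is to hold for all pulses and all decay rates. For pulses with one maximum, it suffices alternatively that the rise time be at most a quarter of the decay time. For these pulses we also carry the results over to the nonlinear network with weak feedback, which is not treated in [3].

The third part holds for every pulse with one maximum that satisfies an explicit bound on its duration. For a fixed decay rate and intratrial interval, this bound has the best possible order. Finally, the monotone skewing of the bowed curve asserted in [3, Theorem 2] needs an additional hypothesis, but only at the last two list positions.

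We follow [3] in comparing forward with backward interference. That paper compares their second and third derivatives with respect to the threshold, which restricts the slope of the input. We compare logarithmic derivatives. The underlying principle is that of the mean residual life order [7, Section 2.A], and the required inequalities are proved below.

## 2. THE LEARNING NETWORK

There are $n$ vertices, with stimulus traces $x_i$ and associational strengths $z_{jk}$, $j\ne k$. They obey

$$\dot x_i(t)=-\alpha x_i(t)+\beta\sum_{m\ne i}[x_m(t-\tau)-\Gamma]^+z_{mi}(t)+I_i(t)\tag{1}$$

$$\dot z_{jk}(t)=\delta\,[x_j(t-\tau)-\Gamma]^+x_k(t)\tag{2}$$

where $\alpha,\delta,\tau>0$, $\beta\ge0$, and $\Gamma\ge0$ is the spiking threshold. As in [3], associations do not decay, $x_i=0$ on $[-\tau,0]$, and $z_{jk}(0)=\epsilon>0$. A list of length $L$, $3\le L\le n$, is presented once: $I_i(t)=J(t-(i-1)\tau)$ for $i\le L$, and $I_i=0$ for $i>L$.

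The quantities of interest are

$$y_j(\Gamma)=\frac{z_{j,j+1}(\infty)}{\sum_{k\ne j}z_{jk}(\infty)}\quad(1\le j\le L-1),\qquad Q(\Gamma)=\frac{y_1(\Gamma)}{y_{L-1}(\Gamma)}$$

Primacy prevails if $Q>1$, and recency if $Q<1$. **Except in Theorem 4, we work in the bare field, $\beta=0$.**

Let $0\le\rho\le\lambda<\tau$ and $\lambda>0$. We use the following classes of pulses.

(a) $\mathscr J(\rho,\lambda)$ consists of the bounded measurable $J\ge0$ of positive integral that vanish outside $[0,\lambda]$ and are nonincreasing on $(\rho,\infty)$. Thus $\lambda$ bounds the duration and $\rho$ bounds the *rise time*. The class $\mathscr J(\lambda,\lambda)$ carries no condition on shape.

(b) $\mathscr S(\rho,\lambda)$ consists of the *single-peaked* members of $\mathscr J(\rho,\lambda)$. These are continuous on $[0,\lambda]$, nondecreasing up to some time $\rho'\le\rho$, and nonincreasing afterward.

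(c) A single-peaked pulse is *strict* if $J(0)=J(\lambda)=0$ and both monotonicities are strict on $[0,\lambda]$. Such pulses meet all the general conditions on pulse shape in [3].

Write $x=x_1$ for the bare trace of the first item, and put

$$A=\int_0^\lambda e^{\alpha t}J(t)\,dt,\qquad \Gamma_*=\max_t x(t),\qquad K=\frac{\alpha(n-1)\epsilon}{\delta A^2}$$

$$q=e^{-\alpha\tau},\qquad \ell=e^{-\alpha\lambda},\qquad p=e^{-\alpha\rho}$$

Then $q<\ell\le p\le1$ and $\Gamma_*\ge\ell A$. Nothing is learned if $\Gamma\ge\Gamma_*$, so thresholds will range over $[0,\Gamma_*)$. The dimensionless number $K$ weighs the initial associations against those formed in one trial.

Three conditions will recur:

**(A)** $J\in\mathscr J(\rho,\lambda)$ and $\rho\le\tau-\lambda$.

**(B)** $J\in\mathscr S(\rho,\lambda)$ and $\alpha\rho\le 1/4$.

**(C)** $\alpha(\rho+\lambda-\tau)\ge6$.

In Sections 3 and 4 and in all proofs, we choose units of time and potential in which $\alpha=A=1$.

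## 3. COMPUTATION OF ASYMPTOTIC ASSOCIATIONAL STRENGTHS

Use $w=e^{-t}$ as a variable, and define

$$F(w)=\int_0^{-\log w}e^tJ(t)\,dt,\qquad X(w)=wF(w)$$

so that $x(t)=X(e^{-t})$. The function $F$ is continuous and nonincreasing, $F=1$ on $[0,\ell]$, and $F(1)=0$. We set $F=0$ beyond $1$. The pulse is recovered almost everywhere from

$$J(-\log w)=X(w)-wX'(w)\tag{3}$$

We have $X(w)=w\Psi(1/w)$, where $\Psi'(y)=J(\log y)$, and this transformation preserves concavity and convexity. Hence $X$ *is concave on* $[0,p]$ for every $J\in\mathscr J(\rho,\lambda)$.

If $J$ is single-peaked with peak at $\rho$, then $X$ is also convex on $[p,1]$. It is nonincreasing there, because $X\ge0=X(1)$. For $0<\Gamma<\ell$, the set $\{X>\Gamma\}$ is then an interval $(\Gamma,v)$ with $\ell<v<1$. Compare $X'(v)$ with the slope of the chord to $(\ell,\ell)$ if $v\le p$, and of the chord to $(1,0)$ if $v>p$. Since $X$ is $C^1$ on $(\ell,1)$, it follows that $v$ is a $C^1$ function of $\Gamma$, with

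$$0<-v'(\Gamma)\le\max\Big\{\frac{v-\ell}{\ell-\Gamma},\ \frac{1-v}{\Gamma}\Big\}\tag{4}$$

For any pulse, define

$$b(\Gamma)=\int_0^1[X-\Gamma]^+dw,\qquad f(\Gamma)=\int_0^1[X-\Gamma]^+F\,dw$$

$$c_m(\Gamma)=\int_0^1[q^mw-\Gamma]^+F\,dw\qquad(m\ge1)$$

These functions are convex and Lipschitz in $\Gamma$, and $b,f>0$ on $[0,\Gamma_*)$. A prime on a function of $\Gamma$ denotes the right derivative. Thus

$$-b'=\operatorname{meas}\{X>\Gamma\},\qquad -f'=\int_{X>\Gamma}F\,dw,\qquad -c_m'=\int_{q^mw>\Gamma}F\,dw$$

The next statement is the case $t=\infty$ of [3, Theorem 1], in the present variables.

**Proposition 1.** *For $1\le j\le L-1$,*

$$y_j=\frac{K/(n-1)+f}{K+f+H_j},\qquad H_j=b\sum_{m=2}^{j}q^m+\sum_{m=1}^{L-1-j}c_m\tag{5}$$

*In particular, with $C=q^2+\dots+q^{L-1}$,*

$$Q=\frac{K+f+g}{K+f+h},\qquad g=Cb,\qquad h=\sum_{m=1}^{L-2}c_m\tag{6}$$

*Proof.* For $j,k\le L$, Eq. (2) gives

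$$z_{jk}(\infty)=\epsilon+\delta\int_0^\infty[x(t)-\Gamma]^+\,x\big(t-(k-j-1)\tau\big)\,dt$$

For $t\ge0$ and $m\ge1$ we have $x(t+m\tau)=q^me^{-t}$. The integral therefore equals $f$ if $k=j+1$, equals $c_{k-j-1}$ if $k>j+1$, and equals $q^{j-k+1}b$ if $k<j$. For $k>L$, $z_{jk}=\epsilon$. ∎

We shall use two immediate consequences. First,

$$c_m(0)=q^mb(0),\qquad c_m(\Gamma)=0\quad\text{for }\Gamma\ge q^m\tag{7}$$

Second, if pulses converge in $L^1$, then $b$, $f$, $c_m$, and $Q$ converge uniformly in $\Gamma$.

## 4. FORWARD VS. BACKWARD INTERFERENCE

The backward associations are multiples of $b$, and the remote forward associations are the $c_m$. We first give conditions under which a rise in threshold removes a larger fraction of the latter.

**Proposition 2** (Comparison). *Let $J\in\mathscr J(\rho,\lambda)$. Suppose that $m\ge2$, or that $m=1$ and* (A) *or* (B) *holds. At every $\Gamma>0$ with $c_m(\Gamma)>0$,*

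$$-\frac{c_m'}{c_m}>\max\Big\{-\frac{b'}b,\ -\frac{f'}f\Big\}\tag{8}$$

*Consequently $c_m/b$ is nonincreasing on $[0,\Gamma_*)$.*

*Proof.* Put $r=q^m$, so that $0<\Gamma<r<\ell$. The number $\mu=-c_m/c_m'$ is the mean of $rw-\Gamma$ on $(\Gamma/r,1)$ with the nonincreasing weight $F$. By Chebyshev's integral inequality, $\mu\le(r-\Gamma)/2$. Define

$$E(a)=\int_{\{w<a,\ X(w)>\Gamma\}}(X-\Gamma-\mu)\,dw$$

Since $E(1)=b+\mu b'$ and $\int_\ell^1E\,(-dF)=f+\mu f'$, it suffices to prove that $E>0$ on $[\ell,1]$.

For $\ell\le a\le p$, the domain of integration is an interval. On its closure, $X-\Gamma$ is concave and nonnegative, and takes the value $\ell-\Gamma$. The mean of $X-\Gamma$ there is thus at least $(\ell-\Gamma)/2>\mu$, so $E(a)>0$. It remains to treat $a>p$.

*The cases $m\ge2$ and* (A). In both cases $r\le p\ell$. On $[0,p]$, the graph of $X$ lies above the triangle with vertices $(0,0)$, $(\ell,\ell)$, $(p,0)$. The interval in $E(p)$ therefore has length at least $p(1-\Gamma/\ell)$. Beyond $p$, the integrand is at least $-\mu$. Hence

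$$2E(a)\ge p\Big(1-\frac\Gamma\ell\Big)(\ell-r)-(1-p)(r-\Gamma)>\Big(1-\frac\Gamma r\Big)(p\ell-r)\ge0$$

*The case* (B), $m=1$. We may take $\rho$ to be the time of the peak. Write $\{X>\Gamma\}=(\Gamma,v)$. The function $E$ is constant beyond $v$, so assume $v>p$. Since $E$ is concave on $[p,v]$, we need only show that $E(v)>0$. Put

$$\gamma=\Gamma/q,\quad D=1-\gamma,\quad \eta=2\mu/q,\quad s=1-p,\quad u=v-p,\quad t=1-v$$

and $P=q^{-1}\int_p^v(X-\Gamma)\,dw$. Then $u+t=s<2/9$ and $\eta\le D$. Because $p-\Gamma\ge pD$ and $\ell>q$,

$$2E(v)/q>E_0:=pD(D-\eta)+2P-\eta u$$

We will prove that $E_0\ge0$.

By convexity, $X$ lies above the line $\Gamma(1-w)/t$ on $[p,v]$ and below it on $[v,1]$. Therefore

$$2P\ge\frac{\gamma u^2}{t},\qquad \int_p^1F\,dw\le\frac qp\Big(P+\gamma u+\frac{\gamma t}2\Big)\tag{9}$$

Convexity also makes $X(w)/(1-w)$ nonincreasing on $[p,1)$, so $F(w)/\min(s,1-w)$ is nonincreasing on $(0,1)$. Thus $\eta/2$ is at most the mean of $w-\gamma$ on $(\gamma,1)$ with weight $\min(s,1-w)$. This mean is $D/3$ if $D\le s$. If $z=D-s>0$, it is

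$$\frac{D^2+Dz+z^2}{3(D+z)}\le\frac{2D+z}6$$

In either case,

$$\eta\le D-\tfrac13\min(s,D)\tag{10}$$

Suppose first that $\gamma\ge9/25$. By (9),

$$\eta u-2P\le Du-\frac{\gamma u^2}t=s+\gamma s-t-\frac{\gamma s^2}t\le s(1-\sqrt\gamma)^2\le sD\min(D,\tfrac14)$$

Since $p/3\ge\max(s,1/4)$, inequality (10) gives $E_0\ge0$.

Now let $\gamma<9/25$, so that $z=D-s=p-\gamma>0.41$. If $u\ge Ds$, then $t\le\gamma s$, so (9) gives $2P\ge Du$ and $E_0\ge0$. Assume therefore that $u<Ds$, which means $pD+u<D$. Put $\omega=\eta-z$. By (10), $\omega\le2s/3<0.15$, and direct substitution gives

$$E_0=\gamma s^2+zt+2P-\omega(pD+u)\tag{11}$$

We may assume $\omega>0$. By the definition of $\eta$,

$$\int_\gamma^p[\eta-2(w-\gamma)]F\,dw=\int_p^1[2(w-\gamma)-\eta]F\,dw$$

On $[\gamma,p]$, write $F$ as a positive mixture of the indicators of $[\gamma,\gamma+a]$, $0\le a\le z$. Each indicator contributes $a(\eta-a)\ge0$ to the left side. Those with $a\ge\omega$ contribute at least $z\omega$, and have total weight $F(\gamma+\omega)$. On $[p,1]$, the mean of $w$ with weight $F$ is at most $p+s/3$, since $F/(1-w)$ is nonincreasing. Hence

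$$z\omega F(\gamma+\omega)\le\Big(z+\frac{2s}3\Big)\int_p^1F\,dw\tag{12}$$

By concavity, $X(w)\ge q(1-Dw/p)$ on $[\ell,p]$, as this holds at both endpoints. Also $F=1>q/p$ on $[0,\ell]$. Therefore

$$\frac pqF(\gamma+\omega)\ge\min\Big\{1,\ \frac{0.77}{\gamma+0.15}+\gamma-1\Big\}>0.86$$

because the second entry decreases on $[0,9/25]$. On the other hand,

$$\frac{pD(z+2s/3)}{2z^2}=\frac12\Big(1+\frac{\gamma s}z\Big)\Big(1+\frac{2s}{3z}\Big)\le\frac12\cdot\frac{49}{41}\cdot\frac{56}{41}<0.86$$

Thus (9) and (12) yield $pD\omega\le2z(P+\gamma u+\gamma t/2)$. Substituting in (11) and using (9) again,

$$pE_0\ge z^2t+2\gamma P-2z\gamma u\ge(zt-\gamma u)^2/t\ge0\qquad∎$$

The comparison can fail for $m=1$. We construct a pulse for which $c_1/b$ is constant on an interval, and then perturb it.

**Proposition 3** (Oscillation). *Assume* (C). *Let $0<\theta\le q/(1-q)$ and $N\ge1$. There is a strict pulse in $\mathscr S(\rho,\lambda)$ for which $q\theta b-c_1$ changes sign at least $N$ times in $(q^2,q)$.*

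*Proof.* By (C), $\xi=p\ell/q<1/400$. Hence $q<\ell\le p<1/400$ and $\theta<1/399$. Define

$$a(\gamma)=\frac12\int_\gamma^1\frac{(w-\gamma)(1-w)}w\,dw=\frac{1-\gamma^2}4+\frac{\gamma\log\gamma}2,\qquad V(\gamma)=q\gamma-a'(\gamma)$$

Then $V''=1/(2\gamma^2)>0$, and

$$0.014<a(\tfrac12)<0.015,\qquad 0.096<V(\tfrac12)<0.098,\qquad V'(\tfrac12)=q-\tfrac12$$

Let $W\subset(0.4,0.6)$ be a short closed interval centered at $1/2$. Let $Y$ be the inverse of $V|_W$, continued on both sides by its tangent lines. It is convex and decreasing. As $W$ shrinks, $Y$ tends uniformly on $[0,1]$ to the line $\frac12+(V(\frac12)-w)/(\frac12-q)$. We can therefore fix $W$ so that

$$Y(0)<1,\qquad Y(0.4)<0,\qquad \int_0^1[Y-\tfrac12]^+dw<0.01,\qquad u_1:=\min_WV>0.09$$

For $p<u\le u_1$, let $T_u$ be the affine function through $(\ell,\ell/q)$ and $(u,Y(u))$. As $T_u(\ell)>1>Y(\ell)$, we have $T_u\ge Y$ on $[\ell,u]$ and $T_u\le Y$ on $[u,1]$. Set

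$$X(w)=\begin{cases}w,&0\le w\le\ell\\ q\max\{T_u(w),\ Y(w),\ \theta(1-w)/2\},&\ell\le w\le1\end{cases}\tag{13}$$

This function is continuous, is convex and decreasing on $[\ell,1]$, is affine on $[\ell,u]$, and vanishes at $1$. By (3), it is the trace of a bounded pulse with $A=1$. The pulse is positive and nondecreasing on $(0,\lambda)$, and is constant on $(-\log u,\lambda)$.

The quantity $b(q/2)/q=\int_0^1[X/q-\frac12]^+dw$ is continuous in $u$. It is less than $u\ell/q+0.01$, which tends to $\xi+0.01<0.014$ as $u\downarrow p$. At $u=u_1$, it is at least the area of a triangle of base $u_1-q/2$ and height $1/2$, and so exceeds $0.02$. Choose $u$ so that it equals $a(\frac12)$.

For $\gamma\in W$, we have $\{X>q\gamma\}=(q\gamma,V(\gamma))$, an interval of length $-a'(\gamma)$. Integrating from $1/2$ gives $b(q\gamma)=qa(\gamma)$ on $W$. On $[0.4,1]$, the maximum in (13) is its third entry, and so

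$$c_1(q\gamma)=q\int_\gamma^1(w-\gamma)\frac{X(w)}w\,dw=q^2\theta a(\gamma)\qquad(\gamma\in W)$$

Thus $c_1=q\theta b$ on $qW$.

Take a smooth $\varphi$ with compact support in the interior of $W$ and at least $N$ changes of sign. Replace $V$ by $V-\eta\varphi'$, keeping $u$ fixed. For small $\eta>0$, the new $V$ is still convex and decreasing on $W$, so (13) still defines a pulse of the same type. The values $c_1(q\gamma)$, $\gamma\in W$, are unchanged. The length of $\{X>q\gamma\}$ changes by $-\eta\varphi'(\gamma)$, so $b(q\gamma)$ changes by $q\eta\varphi(\gamma)$. Hence

$$(q\theta b-c_1)(q\gamma)=q^2\theta\eta\,\varphi(\gamma)\qquad(\gamma\in W)$$

Finally, this pulse is an $L^1$ limit of strict single-peaked pulses with $A=1$ and peak in $(-\log u,\rho)$. A sufficiently close approximation retains $N$ changes of sign. ∎

## 5. BOWING

Let $M(\Gamma)$ be the position of the bow, that is, the largest $j$ at which $y_j(\Gamma)$ is minimal. That the curve is bowed, with $M(0)=\lfloor L/2\rfloor$, is known [1, 3]. The question here is the direction in which the bow moves.

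**Theorem 1** (Skewing).

(I) *For every $J\in\mathscr J(\lambda,\lambda)$, the function $\min\{M(\Gamma),L-2\}$ is nondecreasing, and $M(\Gamma)=L-1$ for $qA\le\Gamma<\Gamma_*$.*

(II) *Under* (A) *or* (B), *$M$ itself is nondecreasing.*

(III) *Under* (C), *for every $N$ there is a strict pulse in $\mathscr S(\rho,\lambda)$ for which $M$ alternates at least $N$ times between $L-2$ and $L-1$.*

That is, raising the threshold moves the hardest position toward the end of the list for any pulse, except that the last step may be retraced. Part III shows that the monotonicity of the bow position stated in [3, Theorem 2] does not hold for all the pulses admitted there.

*Proof.* By (5), $M$ is the largest maximizer of $H_j$. The differences

$$H_{j+1}-H_j=q^{j+1}b-c_{L-1-j}$$

decrease strictly in $j$, since $c_m$ is nonincreasing in $m$. Hence, for $1\le j\le L-2$,

$$M(\Gamma)>j\iff c_{L-1-j}(\Gamma)/b(\Gamma)\le q^{j+1}\tag{14}$$

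By Proposition 2, the ratio in (14) is nonincreasing in $\Gamma$ for $j\le L-3$, and also for $j=L-2$ under (A) or (B). With (7), this proves I and II.

For $\Gamma>q^2$, (7) and (14) show that $M\ge L-2$, with $M=L-1$ exactly when $c_1\le q^{L-1}b$. Proposition 3 with $\theta=q^{L-2}$ proves III. ∎

## 6. PRIMACY VS. RECENCY AND THE INVERTED U

We state the results on $Q$ here and prove them in Section 7. Each holds for every list length $L\ge3$.

**Theorem 2** (Number of Reversals).

(I) *Under* (A) *or* (B), *there is a threshold $\Gamma_0\in(0,qA)$ such that $Q$ increases strictly on $[0,\Gamma_0]$, $Q(\Gamma_0)=1$, and $Q>1$ on $(\Gamma_0,\Gamma_*)$.*

(II) *Under* (C), *for every $N$ there is a strict pulse in $\mathscr S(\rho,\lambda)$ for which $Q-1$ changes sign at least $N$ times.*

If $\rho>\tau-\lambda$, then (C) holds for large $\alpha$. We therefore obtain an exact criterion.

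**Corollary 1** (Rise Time vs. Pause). *Fix $\rho,\lambda,\tau$. The equation $Q(\Gamma)=1$ has a unique root in $[0,\Gamma_*)$, for all $\alpha>0$ and all $J\in\mathscr J(\rho,\lambda)$, if and only if*

$$\rho\le\tau-\lambda$$

*The same is true with $\mathscr S(\rho,\lambda)$ in place of $\mathscr J(\rho,\lambda)$. If the rise time is unrestricted, the criterion is $\lambda\le\tau/2$.*

That is, if stimuli build up quickly enough, a single threshold separates recency from primacy. If they build up too slowly, raising the threshold can turn primacy back into recency any number of times.

**Theorem 3** (Inverted U).

(I) *Let $J\in\mathscr S(\lambda,\lambda)$, and suppose that*

$$\alpha\lambda\le\tfrac1{15}(1-q)\min(1,K)\tag{15}$$

*Then there is a $\Gamma_1\in(\Gamma_0,qA)$ such that $Q$ increases strictly on $[0,\Gamma_1]$ and decreases strictly on $[\Gamma_1,\Gamma_*)$.*

(II) *For every $q\in(0,1)$ and $N$, there is a constant $\kappa=\kappa(q,N)>0$ with the following property. If $0<\rho\le\lambda<\tau$, and $A$ is prescribed so that $K\le\kappa\alpha\lambda$, then some strict pulse in $\mathscr S(\rho,\lambda)$ with this $A$ gives $Q$ at least $N$ local maxima in $(qA,\Gamma_*)$.*

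That is, for fixed $\alpha\tau$ and small $K$, the longest duration that guarantees an inverted U for all single-peaked pulses is of order $K/\alpha$. A short rise time alone does not guarantee it.

Let $Q_\beta$ denote the ratio $y_1/y_{L-1}$ in the full system (1)–(2).

**Theorem 4** (Weak Nonlinear Feedback). *Fix $J$ and all parameters other than $\beta$ and $\Gamma$. There is a $\beta_0>0$ such that, for $0\le\beta\le\beta_0$, all $z_{jk}(\infty)$ are finite and the following hold.*

(I) *If $J$ is single-peaked and satisfies* (A) *or* (B), *then $Q_\beta-1$ has exactly one zero in $[0,\Gamma_*)$. It is negative before this zero and positive after it.*

(II) *If $J$ is a pulse from Theorem 2*(II), *then $Q_\beta-1$ changes sign at least $N$ times.*

## 7. PROOFS OF THE PRIMACY–RECENCY THEOREMS

**Proof of Theorem 2.** Assume (A) or (B). Multiply (8) by $c_m$ and sum over those $m\le L-2$ with $c_m>0$. The remaining terms have $c_m=c_m'=0$. Wherever $\Gamma>0$ and $h>0$, we obtain

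$$-\frac{h'}h>-\frac{g'}g,\qquad -\frac{h'}h>-\frac{f'}f\ge-\frac{f'}{K+f}$$

Thus $g/h$ and $(K+f)/h$ have positive right derivatives there. In particular, the continuous function $h/g$ decreases strictly until it vanishes, and then remains zero. By (7), it equals $1/q>1$ at $\Gamma=0$ and vanishes at $\Gamma=q$. It therefore crosses $1$ at a unique $\Gamma_0\in(0,q)$.

By (6), $Q-1$ has the sign of $g-h$. Moreover, on $[0,\Gamma_0]$,

$$1-Q=\frac{1-g/h}{1+(K+f)/h}$$

The numerator is nonnegative, so the two derivative inequalities give

$$Q'>0\quad\text{on }(0,\Gamma_0]\tag{16}$$

This proves I. For II, note that $g-h=Cb-c_1$ on $(q^2,q)$, and apply Proposition 3 with $\theta=C/q$. ∎

**Proof of Theorem 3.** For any pulse, put

$$B=f-\frac{bf'}{b'}=\int_{X>\Gamma}(1-F)\Big(\frac b{|b'|}-(X-\Gamma)\Big)dw\tag{17}$$

For $q\le\Gamma<\Gamma_*$ we have $h=0$, and differentiation of (6) gives

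$$Q'=-\frac{C|b'|\,(K+B)}{(K+f)^2}\tag{18}$$

*Part I.* Write $K_1=\min(1,K)$. Since $1-q<\tau$, condition (15) implies (A) with $\rho=\lambda$, so (16) holds. Since $X\le F$, Eq. (17) gives

$$B\ge-\int_\ell^1F(1-F)\,dw\ge-\frac\lambda4,\qquad K+B\ge\frac{59}{60}K_1\tag{19}$$

By (18), $Q'<0$ on $[q,\Gamma_*)$.

On $(0,\ell)$, with $v$ as in (4) and $r=-v'$, we have

$$|b'|=v-\Gamma,\qquad b''=1+r,\qquad f''=1+rF(v),\qquad c_m''=q^{-m}F(\Gamma/q^m)$$

Thus $Q$ is $C^2$ there. It suffices to prove that $Q''<0$ at every critical point $\Gamma\in(\Gamma_0,q)$, for then $Q'$ has exactly one zero.

Fix such a point, and let $\sigma=1-1/Q(\Gamma)\in(0,1)$. With $\sigma$ held constant, define

$$R=(1-\sigma)Cb-\sigma(K+f)-h=(K+f+h)\,[(1-\sigma)Q-1]$$

At the chosen point, $R=R'=0$ and $R''$ has the sign of $Q''$. These two equations read

$$(1-\sigma)C=\sigma\frac{f'}{b'}+\frac{h'}{b'},\qquad \sigma(K+B)=b\frac{h'}{b'}-h\tag{20}$$

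As $b\le1/2$, they imply

$$0<\frac{h'}{b'}<C,\qquad \sigma\le\frac{h'/b'}{2(K+B)}\tag{21}$$

We claim that $\gamma=\Gamma/q>\ell/7$. Suppose not. Since $F=1$ on $[0,\ell]$ and $|b'|\le1-\Gamma$,

$$|h'|-C|b'|\ge\sum_{k=0}^{L-3}\psi(q^k),\qquad \psi(u)=[\ell-\gamma/u]^+-(1-\Gamma)q^2u$$

The first term is positive:

$$\psi(1)=\ell-q^2-\gamma(1-q^3)\ge(1-q)(\ell-3\gamma)>0$$

The set $\{\psi>0\}$ is an interval, because $\ell-\gamma/u-(1-\Gamma)q^2u$ is concave. The terms $\psi(q^k)$ are therefore first positive and afterward nonpositive. All partial sums are thus positive if the infinite sum is. By comparison with an integral,

$$\sum_{k\ge0}[\ell-\gamma e^{k\tau}]^+\ge\frac\ell\tau\int_0^{\log7}\Big(1-\frac{e^t}7\Big)dt=\frac\ell\tau\Big(\log7-\frac67\Big)>\frac q\tau>\frac{q^2}{1-q}$$

So the infinite sum is positive, and $|h'|>C|b'|$. This contradicts (21) and proves the claim.

By (4), the claim, and $\lambda\le1/15$,

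$$r(q-\Gamma)\le7(1-\ell)/\ell\le7.25\,\lambda\tag{22}$$

Since $F$ is nonincreasing, $|c_m'|\le(q-\Gamma)c_m''$ for each $m$, and hence $h''\ge|h'|/(q-\Gamma)$. Also $(f'/b')b''-f''\le r$, because $f'/b'\le1$. Using (20) and (21),

$$R''=\sigma\Big(\frac{f'}{b'}b''-f''\Big)+\frac{h'}{b'}b''-h''\le\frac{h'/b'}{q-\Gamma}\Big[r(q-\Gamma)\Big(1+\frac1{2(K+B)}\Big)-(v-q)\Big]$$

By (15), (19), and (22), the first term in the bracket is at most $11\lambda/K_1\le\frac{11}{15}(1-q)$. However, $v-q\ge1-\lambda-q\ge\frac{14}{15}(1-q)$. Hence $R''<0$, which proves I.

*Part II.* Put $d_i=(1-q)6^{-i}$ for $1\le i\le N$. Let

$$\nu(y)=\nu_0\Big(1+\sum_{i=1}^N6^i\,\mathbf 1_{\{y<d_i\}}\Big)$$

where $\nu_0$ makes $\nu$ a probability density on $(0,1)$. Define $G:[0,1]\to[0,1]$ by $\int_{G(u)}^1\nu\,dy=u$. Then $G(0)=1$, $G(1)=0$, and $-G'=1/\nu(G)$ is nonincreasing.

For $0<\lambda'<\tau$, consider the pulse equal to $-e^{-t}G'(t/\lambda')/\lambda'$ on $(0,\lambda')$ and zero elsewhere. It is nonincreasing for $t>0$, it has $A=1$, and $F(e^{-\lambda'u})=1-G(u)$.

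Fix $\Gamma=1-d$ with $0<d<1$, and let $\lambda'\to0$. Then $b/|b'|\to d/2$. Substituting $w=e^{-\lambda'u}$ in (17), dominated convergence gives

$$\frac{B(1-d)}{\lambda'}\to\int_{G<d}G\Big(G-\frac d2\Big)du=\int_0^dy\Big(y-\frac d2\Big)\nu(y)\,dy=:B_0(d)$$

An indicator $\mathbf 1_{\{y<a\}}$ contributes $d^3/12$ to the last integral if $a\ge d$, and $a^3/3-da^2/4$ if $a<d$. Summing geometric series, we find

$$\frac{B_0(d_i)}{\nu_06^id_i^3}\ge\frac1{12}-\frac14\cdot\frac15>0,\qquad \frac{B_0(2d_i)}{\nu_06^id_i^3}\le\frac8{12}\cdot\frac15-\frac16<0$$

Hence there are $\lambda_0\in(0,\tau)$ and $\kappa_0>0$, depending only on $q$ and $N$, such that for all $\lambda'\le\lambda_0$ and all $i$,

$$1-d_i<e^{-\lambda'},\qquad B(1-2d_i)<-\kappa_0\lambda',\qquad B(1-d_i)>0$$

Take $\lambda'=\lambda\lambda_0/\tau$ and $\kappa=\kappa_0\lambda_0/\tau$, and suppose that $K\le\kappa\lambda$. The $N$ intervals $[1-2d_i,1-d_i]$ are disjoint and lie in $(q,e^{-\lambda'})$. There $Q$ is $C^1$, since the concave function $X$ takes each such value exactly twice. By (18), $Q'>0$ at the left end of each interval and $Q'<0$ at the right end. So the maximum of $Q$ on each interval exceeds both endpoint values.

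This property survives a small uniform perturbation of $Q$. Our pulse is an $L^1$ limit of strict pulses in $\mathscr S(\rho,\lambda)$ with $A=1$ whose peaks tend to $0$. This proves II. ∎

**Proof of Theorem 4.** On successive time intervals of length $\tau$, the system is linear with nonnegative coupling and forcing. Its solution therefore exists for all time and is nonnegative. Let $x_i^0,z_{jk}^0$ be the bare solution. Then

$$x_i(t)-x_i^0(t)=\beta\int_0^te^{-(t-s)}\sum_{m\ne i}[x_m(s-\tau)-\Gamma]^+z_{mi}(s)\,ds\ge0\tag{23}$$

The constants in $O(\cdot)$ below are independent of $\beta$, $\Gamma$, and $t$. The proof has three steps.

*Step 1: uniform convergence.* Choose $M_0$ with $x_i^0\le M_0e^{-t/2}$ for all $i$. As long as all $x_i\le2M_0e^{-t/2}$, Eq. (2) gives $z_{jk}\le\epsilon+4\delta M_0^2e^{\tau/2}$, and (23) gives $x_i-x_i^0=O(\beta e^{-t/2})$. For small $\beta$, continuity shows that these bounds hold for all $t$.

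Thus $z_{jk}(\infty)$ is finite and differs from $z_{jk}^0(\infty)$ by $O(\beta)$. Since all $z_{jk}\ge\epsilon$, we obtain $Q_\beta-Q=O(\beta)$. This proves II.

Now assume the hypotheses of I. By (4) and (16), $Q'$ is continuous and positive on a compact interval $W\subset(0,q)$ with $\Gamma_0$ in its interior. For small $\beta$, the function $Q_\beta-1$ has the same strict sign as $Q-1$ on the closure of $[0,q]\setminus W$.

*Step 2: thresholds in $W$.* Compare the solutions at two thresholds, writing $\Delta$ for differences and using supremum norms. Equations (2) and (23), with the decay from Step 1, give

$$\|\Delta z\|=O(\|\Delta x\|+|\Delta\Gamma|),\qquad \|\Delta x\|=O\big(\beta(\|\Delta x\|+\|\Delta z\|+|\Delta\Gamma|)\big)$$

Hence $\|\Delta x\|=O(\beta|\Delta\Gamma|)$ for small $\beta$. It follows that $z_{jk}(\infty)$ is Lipschitz in $\Gamma$, and that almost everywhere

$$\frac d{d\Gamma}z_{jk}(\infty)=-\delta\int_{\{x_j(t-\tau)>\Gamma\}}x_k(t)\,dt+O(\beta)$$

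For $j\le L$, the domain of integration differs from its bare counterpart only where $\Gamma-O(\beta)<x_j^0(t-\tau)\le\Gamma$. The measure of this set tends to zero uniformly for $\Gamma\in W$, because $\operatorname{meas}\{x>\Gamma\}=\log(v(\Gamma)/\Gamma)$ is continuous on $(0,\ell)$.

Therefore $Q_\beta'\to Q'$ in $L^\infty(W)$. For small $\beta$, $Q_\beta$ increases strictly on $W$, and so equals $1$ exactly once there.

*Step 3: thresholds in $[q,\Gamma_*)$.* Here $Q-1$ tends to zero as $\Gamma\to\Gamma_*$, so we need a relative estimate. Put

$$a=\int_0^\infty[x(t)-\Gamma]^+dt>0,\qquad d=\max_i\|x_i-x_i^0\|$$

By Step 1, all the sets $\{x_i>q\}$ lie in one bounded interval. Hence $\int[x_i-\Gamma]^+dt\le a+O(d)$, and (23) gives $d=O(\beta(a+d))$. Thus $d=O(\beta a)$ for small $\beta$. By (2), $z_{jk}(\infty)-z_{jk}^0(\infty)=O(d)$, so $Q_\beta-Q=O(\beta a)$.

On the other hand, $e^{-t}\ge x(t)>q$ wherever $x(t)>\Gamma$. So $b\ge qa$, and

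$$Q-1=\frac{Cb}{K+f}\ge\frac{q^3a}{K+1}$$

Hence $Q_\beta>1$ throughout $[q,\Gamma_*)$ for small $\beta$. ∎

## 8. PARAMETRIC REMARKS

The computer studies in [3] use $\tau=3\pi/16$ and $\lambda=\pi/8$. The sinusoidal pulse $\sin 8t$ has rise time $\pi/16=\tau-\lambda$, so by (A) its reversal is unique at every decay rate. The ramp has rise time $\pi/8$. It satisfies (B) for $\alpha\le2/\pi$, a range that includes the value $\alpha=3\pi/16$ used in several of those runs.

Three limitations remain. For a single fixed decay rate, Theorem 2 does not decide the range $0<\alpha(\rho+\lambda-\tau)<6$ outside case (B). Condition (15) is only sufficient for an individual pulse: it does not cover the two pulses above, nor the longer rectangular pulses treated in [3]. Finally, $\beta_0$ depends on the pulse and the network, and we make no claim about strong feedback.
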